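# The Price of Reproducibility in Trial-to-Trial Learning of Tracking Control for Euler-Lagrange Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a learning controller for an unknown, fully actuated Euler-Lagrange system can be both optimal and reproducible across random seeds. The system has bounded inertia and Lipschitz coefficients, and it performs repeated finite trials in continuous time. References from a compact set and disturbances of any size may change arbitrarily between trials, independently of the seed. Performance is the worst-case long-run ratio of the quadratic tracking cost to that of the best motion planner in hindsight. For every compact family of plants, we determine the best ratio over all causal Lipschitz controllers under three requirements. If runs may differ freely, the ratio is 1. If independent runs must agree, it is at most 2, this constant is sharp, and it equals 1 exactly when the cost is convex in the torque. If the guarantee must hold for every seed, the ratio is given by a one-trial variational formula and can be arbitrarily large. For a constant inertia known up to a factor $\kappa$, this last ratio tends to $1+\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^2$ as a scalar tracking weight grows. In all three cases, high-gain backstepping with a learned motion command approaches the best ratio. The learners are not computationally efficient.

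## I. Introduction

We study learning-based optimal tracking for mechanical systems whose inertia, gravity and friction are unknown. Learning controllers usually depend on a random seed, through their initial weights or their exploration. An engineer would like the resulting cost to be nearly optimal, and would also like a second run with another seed to behave like the first.

Yao, Si, Wu and Yao [1] made this second requirement a design goal. They placed a backstepping loop under an actor-critic learner, which raised the success rate from 14% to 100% in one simulated comparison. Under another criterion, the rates in nine scenarios ranged from 50% to 96%. Their analysis concerns ultimate boundedness and optimality up to a finite error. It leaves open whether reproducibility and optimality are compatible, and whether the backstepping architecture gives anything away.

Later work has quantified the performance of learning controllers. Regret bounds are available for matched uncertainty with a known input matrix and stochastic noise [2], and for predictive control with an additional term that grows with the disturbance energy [3]. For unknown linear plants under arbitrary disturbances, random exploration gives sublinear regret [4] and optimal competitive ratios [5]. For repeated trials, there are regret bounds [6] and upper bounds on the loss caused by an inexact model [7], [8]. Deterministic minimax designs are known for some linear plants [9], [10]. These results do not determine how much performance is lost when different runs have to agree.

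Reproducibility itself has been studied in convex optimization [11], and replicability in statistical and online learning [12], [13]. Replicability fixes the seed and redraws the data, whereas we fix the environment and redraw the seed. The closest precedent is the classical factor 2 between deterministic and randomized binary prediction [14], [15]. In our problem, the learner also faces unknown nonlinear dynamics and may react to a disturbance by feedback during a trial.

Two mechanical properties make an exact answer possible. Passivity lets a backstepping loop execute a commanded motion without a model and without excess torque cost. In addition, positive combinations of Euler-Lagrange equations are again Euler-Lagrange equations. The worst disturbance turns out to imitate a heavier, averaged robot, and it can do so against every feedback law.

This paper makes three contributions, all in the setting of Section II.

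1) We give exact formulas for the best cost ratio of reproducible designs and of designs guaranteed for every seed. The lower bounds hold for all causal Lipschitz controllers, and backstepping designs match them.

2) We prove that reproducibility costs at most a factor 2, that two-degree-of-freedom plants approach this factor, and that it costs nothing exactly when the cost is convex in the torque.

3) We show that a guarantee for every seed has no universal price bound. For an uncertain constant inertia, we compute its price in closed form in the linear case, and in the tight-tracking limit when gravity and friction are nonlinear.

Section II formulates the problem. Sections III and IV describe the backstepping and learning layers. Section V proves the main results, Section VI gives the extremal examples, and Section VII concludes.

## II. Problem Formulation

A plant $P=(M,G,F)$ obeys

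$$M(q)\ddot q+V(q,\dot q)\dot q+G(q)+F(\dot q)+d=\tau,\qquad q\in\mathbb R^n. \tag{1}$$

Here $\tau$ is the torque, $d$ is the disturbance, and $V$ is the Christoffel matrix of $M$. Thus $V$ is linear in $\dot q$ and in $M$, and $\dot M=V+V^T$.

**Assumption 1.** The plant belongs to a known family $\mathcal P$ that is closed under locally uniform convergence. There are common constants $m_1\ge m_0>0$ and $\ell\ge0$ such that $M$ is symmetric and $m_0I\preceq M\preceq m_1I$. The first derivatives of $M$ are bounded by $\ell$ and are $\ell$-Lipschitz. The maps $G$ and $F$ are $\ell$-Lipschitz, and $|G(0)|,|F(0)|\le\ell$.

The family is compact by the Arzelà-Ascoli theorem. It may consist of all plants with these bounds, in which case no parametric model is assumed.

Each trial lasts for time $T$ and starts from $q=\dot q=0$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,T;\mathbb R^n)$. Let $\mathcal H$ be the space of $H^2$ motions with this initial state, and let $\mathcal I_P(q)$ be the left side of Eq. (1) without $d$. The map $(P,q)\mapsto\mathcal I_P(q)\in L^2$ is continuous. The energy identity

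$$\tfrac{d}{dt}\big(\tfrac12\dot q^TM\dot q\big)=\dot q^T(\tau-d-G-F) \tag{2}$$

and Gronwall's inequality show that $\mathcal I_P:\mathcal H\to L^2$ is a bijection with continuous inverse.

**Assumption 2.** The references $r_1,\dots,r_N$ belong to a known compact set $\mathcal R\subset L^2$ that contains $0$, and $r_j$ is revealed before trial $j$. The disturbances $d_1,\dots,d_N\in L^2$ are not revealed. Both sequences are arbitrary but do not depend on the seed.

The disturbances in our lower bounds will be bounded functions, although the bound may depend on $N$ and on the controller.

With $Q\succeq0$, the total cost is

$$J=\sum_{j=1}^N\big[S(q_j,r_j)+\|\tau_j\|^2\big],\qquad S(q,r)=\langle q-r,Q(q-r)\rangle. \tag{3}$$

Any positive definite torque weight reduces to this form by a linear change of coordinates.

A *controller* computes $\tau_j(t)$ measurably from the seed, the earlier trials, $r_j$, and the current path $(q_j,\dot q_j)$ on $[0,t]$. We require it to be Lipschitz in that path for the supremum norm, and bounded at the zero path. Both constants are uniform over its other arguments but may depend on $N$. By Eq. (2), the closed loop is well posed. A *design* specifies one controller for each $N$.

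The benchmark is a planner that assigns a motion to each reference. For $B\in\mathbb N$, let $\mathcal B_B\subset\mathcal H$ be the compact set of motions whose acceleration is bounded by $B$ and is $B$-Lipschitz. Fix successively finer finite Borel partitions of $\mathcal R$, the $B$th having cells of diameter at most $1/B$. Let $\mathcal K_B$ consist of the maps $\psi:\mathcal R\to\mathcal B_B$ that are constant on these cells. Executing $\psi$ under the actual disturbances costs

$$J^\psi=\sum_jJ_j^\psi,\qquad J_j^\psi=S(\psi(r_j),r_j)+\|\mathcal I_P(\psi(r_j))+d_j\|^2. \tag{4}$$

These planners approximate every continuous map from $\mathcal R$ to $\mathcal H$, including neural network planners. If the disturbance is the same in every trial, they come arbitrarily close to the optimal control cost for every reference.

**Definition 1.** A design has *ratio $c$* if, for every $B$,

$$\limsup_{N\to\infty}\frac1N\sup_{P,\,(r_j,d_j),\,\psi\in\mathcal K_B}\big(\mathbb EJ-cJ^\psi\big)\le0, \tag{5}$$

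where $\mathbb E$ averages over the seed. It has ratio $c$ *surely* if Eq. (5) holds with $\mathbb E$ replaced by the supremum over seeds.

**Definition 2.** Let $\tau_j$ and $\tau_j'$ come from two runs with independent seeds and the same plant, references and disturbances. A design is *reproducible* if, for every $D$,

$$\frac1N\sum_j\mathbb E\min\{1,\|\tau_j-\tau_j'\|\}\longrightarrow0 \tag{6}$$

uniformly over plants, references, and disturbances with $\sum_j\|d_j\|^2\le DN$.

Let $c_{\rm free}$ be the infimum of the ratios $c>1$ of all designs. Define $c_{\rm rep}$ likewise for reproducible designs, and $c_{\rm sure}$ for ratios that hold surely. The infimum of the empty set is $\infty$.

## III. Backstepping To Execute a Commanded Motion

The learner commands a motion $v\in\bigcup_B\mathcal B_B$ before each trial. The feedback layer is built in two steps.

**Step 1.** Define

$$e_1=q-v,\qquad \alpha=\dot v-\tanh e_1,\qquad e_2=\dot q-\alpha,$$

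where $\tanh$ acts componentwise. Then $\dot e_1=e_2-\tanh e_1$, and both errors start at zero.

**Step 2.** Apply

$$\tau=-ke_2. \tag{7}$$

Equation (1) becomes

$$M\dot e_2+Ve_2=\tau-f,\qquad f=M\dot\alpha+V\alpha+G+F+d. \tag{8}$$

The law uses no model. All designs below take $k=N^2$.

## IV. Online Learning To Select the Commanded Motion

### A. Basic Formulation

Suppose that a motion $v$ required the torque $y$. If the plant is $P$, another motion $p$ would have required $y+\Delta$, where

$$\Delta=\mathcal I_P(p)-\mathcal I_P(v).$$

For $c>1$, give the hypothesis $(P,p)$ the score

$$g=S(v,r)+\|y\|^2-c\big[S(p,r)+\|y+\Delta\|^2\big]. \tag{9}$$

A *belief* is a Borel probability measure $\mu$ on $\mathcal P\times\mathcal B_B$ for some $B$. Put

$$\lambda=\frac c{c-1},\qquad \operatorname{Var}_\mu\Delta=E_\mu\|\Delta-E_\mu\Delta\|^2.$$

The mean score $E_\mu g$ is a concave quadratic in $y$. It is largest at

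$$y=-\lambda E_\mu\Delta, \tag{10}$$

where its value is

$$\Phi_c(r,\mu,v)=S(v,r)+\lambda\|E_\mu\Delta\|^2-c\big[E_\mu S(p,r)+\operatorname{Var}_\mu\Delta\big]. \tag{11}$$

This value is nonincreasing in $c$ and continuous in $(r,\mu,v)$, with the weak topology on beliefs for fixed $B$. Define

$$c(\mathcal P)=\inf\Big\{c>1:\ \inf_{v\in\mathcal H}\Phi_c(r,\mu,v)\le0\ \text{ for all }r\in\mathcal R\text{ and all beliefs }\mu\Big\}. \tag{12}$$

The definition involves one trial and no controller.

### B. Learning Algorithms

*1) Deterministic learner.* Fix $c>c(\mathcal P)$, $B$, and $\eta>0$. The set $\bigcup_{B'}\mathcal B_{B'}$ is dense in $\mathcal H$, and the pairs $(r,\mu)$ form a compact set. Hence there is a finite library $\mathcal L$ in some $\mathcal B_{B'}$ such that

$$\min_{v\in\mathcal L}\Phi_c(r,\mu,v)\le\eta\quad\text{for all }(r,\mu). \tag{13}$$

We score a pair $(P,\psi)$ by Eq. (9) with $p=\psi(r)$. The quantities $S$ and $\Delta$ are bounded on these sets of motions. Since $c>1$, all scores are bounded above, and all are nonpositive once $\|y\|$ exceeds some constant $Y$. Choose a finite net of $\mathcal P\times\mathcal K_B$ that approximates every score within $\eta$, uniformly over $r\in\mathcal R$, $v\in\mathcal L$ and $\|y\|\le Y$.

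> **Algorithm 1.** Start with equal weights on the net. In trial $j$:
>
> 1. Let $\mu_j$ be the law of $(P,\psi(r_j))$ under the normalized weights.
> 2. Choose the first minimizer $v_j\in\mathcal L$ of $\Phi_c(r_j,\mu_j,\cdot)$.
> 3. Execute $v_j$ by Eq. (7) and record $y=\tau_j$.
> 4. If $\|\tau_j\|\le Y$, multiply each weight by $\exp(g/\sqrt N)$.

This is Blackwell's approachability argument [16], implemented with exponential weights [15].

*2) Reproducible learner.* Now assume only that $c>\sup_{P\in\mathcal P}c(\{P\})$. The same compactness argument gives one library that satisfies Eq. (13) for all beliefs concentrated on a single plant. Choose one threshold $Y$ and one finite net of planners that serve all plants. Let $\mathcal M$ be the finite set consisting of $0$, the library, and the values of these planners.

The functions $\mathcal I_P(v)-\mathcal I_P(0)$, for $P\in\mathcal P$ and $v\in\mathcal M$, form a compact subset of $L^2$. Finitely many smooth orthonormal functions $\varphi_i$ therefore capture them to any prescribed accuracy. Put

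$$b(P)=\big(\langle\mathcal I_P(v)-\mathcal I_P(0),\varphi_i\rangle\big)_{v,i}\in\mathbb R^s.$$

Choose the $\varphi_i$ and $\zeta>0$ so that the following holds. If $|b(P)-b(P')|_\infty\le4\zeta$, then the scores of $P$ and $P'$ differ by at most $\eta$ for all $v,p\in\mathcal M$ and $\|y\|\le Y$.

> **Algorithm 2.** Set $N_0=\lceil N^{3/4}\rceil$ and $K=\lceil s/\eta\rceil$.
>
> 1. In the first $N_0$ trials, command independent uniform elements $v_j$ of $\mathcal M$.
> 2. Compute $\hat b_{v,i}=\dfrac{|\mathcal M|}{N_0}\sum_{j\le N_0}\big(\mathbf 1_{v_j=v}-\mathbf 1_{v_j=0}\big)\langle\tau_j,\varphi_i\rangle$.
> 3. Split the remaining trials into $K$ epochs of nearly equal length.
> 4. In epoch $h$, round each coordinate of $\hat b$ down to the grid $\zeta(\mathbb Z+h/K)$. By a fixed rule, select a plant $P_h$ whose vector $b(P_h)$ is nearest to the result in the maximum norm.
> 5. During that epoch, run Algorithm 1 afresh for the family $\{P_h\}$.

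Random inputs are used against arbitrary disturbances in [4], and randomly shifted rounding is used in [12]. Our runs share no randomness, so the shifts are cycled over time.

## V. Optimality and Reproducibility Analysis

### A. Preliminaries

In this section, $C$ denotes constants that may depend on the problem data and on the fixed design parameters. They do not depend on $N$, $k$, the actual plant, the references or the disturbances.

**Lemma 1.** Let $v$ belong to a fixed $\mathcal B_{B'}$, and let $\varphi$ belong to a fixed bounded subset of $W^{1,\infty}(0,T)$. Put $w=\mathcal I_P(v)+d$. For all large $k$ and every $d\in L^2$, the loop (7) satisfies

$$S(q,r)\le S(v,r)+\varepsilon,\qquad \|\tau\|^2\le\|w\|^2+\varepsilon,\qquad |\langle\tau-w,\varphi\rangle|\le\varepsilon, \tag{14}$$

where $\varepsilon=Ck^{-1/2}(1+\|d\|^2)$.

**Proof of Lemma 1.** Since $\frac{d}{dt}|e_1|\le|e_2|$, we have $\sup|e_1|\le\sqrt T\|\tau\|/k$. The signal $\alpha$ is bounded. Each of $|\alpha-\dot v|$, $|\dot\alpha-\ddot v|$ and $|\dot q-\dot v|$ is at most $|e_1|+|e_2|$. Moreover,

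$$V(q,\dot q)\alpha-V(v,\dot v)\dot v=V(q,\dot q-\dot v)\alpha+V(q,\dot v)(\alpha-\dot v)+\big[V(q,\dot v)-V(v,\dot v)\big]\dot v.$$

Assumption 1 now gives $|f-w|\le C(|e_1|+|e_2|)$, and hence $\|f-w\|\le C\|\tau\|/k$.

Multiply Eq. (8) by $ke_2^T$ and integrate. The standard passivity calculation [17] yields

$$\tfrac k2(e_2^TMe_2)(T)+\|\tau\|^2=\langle\tau,f\rangle.$$

For large $k$, it follows that

$$\|\tau\|\le(1+C/k)\|w\|,\qquad |e_2(T)|\le Ck^{-1/2}\|w\|.$$

As $\|w\|\le C+\|d\|$, the first two claims follow.

Integration by parts in Eq. (8) gives

$$\langle\tau-f,\varphi\rangle=(\varphi^TMe_2)(T)-\int_0^T(\dot\varphi^TM+\varphi^TV^T)e_2\,dt.$$

Since $|V|\le C(1+|e_2|)$, the right side has modulus at most $C(|e_2(T)|+\|e_2\|+\|e_2\|^2)$. Together with the bound on $f-w$, this proves the third claim. $\blacksquare$

The functions $\Delta$ used by the algorithms are bounded in $W^{1,\infty}$. Lemma 1 therefore gives $\|\tau+\Delta\|^2\le\|w+\Delta\|^2+3\varepsilon$. Also,

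$$\sum_j\|d_j\|^2\le2J^\psi+CN. \tag{15}$$

Let $g_j$ be the score in trial $j$ of the true plant paired with $\psi\in\mathcal K_B$. With $k=N^2$, both algorithms satisfy, for every seed,

$$J\le(c+C/N)J^\psi+\sum_jg_j+C,\qquad g_j\le C. \tag{16}$$

**Lemma 2.** Let $c'>c>c(\mathcal P)$. For all large $N$, Algorithm 1 satisfies $J\le c'J^\psi+3\eta N$ for all plants, references, disturbances and $\psi\in\mathcal K_B$.

**Proof of Lemma 2.** Trials with $\|\tau_j\|>Y$ have $g_j\le0$. In every other trial, the scores are bounded, and their weighted mean is at most $\eta$ by Eqs. (11) and (13). The logarithm of the total weight then increases by at most $\eta/\sqrt N+C/N$.

Each weight is at most the total weight. Hence the scores of each net element, summed over these trials, are at most $\eta N+C\sqrt N$. Approximating $(P,\psi)$ by a net element gives $\sum_jg_j\le2\eta N+C\sqrt N$. Now apply Eq. (16). $\blacksquare$

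**Lemma 3.** Let $c'>c>\sup_Pc(\{P\})$. For all large $N$, Algorithm 2 satisfies $\mathbb EJ\le c'J^\psi+4\eta N$ for all plants, references, disturbances and $\psi\in\mathcal K_B$. If $\sum_j\|d_j\|^2\le N^{5/4}$, two independent runs differ in at most $2\eta N$ trials in expectation.

**Proof of Lemma 3.** If $\sum_j\|d_j\|^2>N^{5/4}$, then $J^\psi\ge N^{5/4}/2-CN$ by Eq. (15). Equation (16) then gives $J\le c'J^\psi$ for large $N$.

Assume now that $\sum_j\|d_j\|^2\le N^{5/4}$. Replace $\tau_j$ in the definition of $\hat b$ by $\mathcal I_P(v_j)+d_j$. The resulting estimator is unbiased, because $d_j$ does not depend on $v_j$. Its summands are independent, so each coordinate has variance at most $CN^{5/4}/N_0^2\le CN^{-1/4}$. By Lemma 1, the replacement changes $\hat b$ by at most $CN^{-1/2}$. Thus the event

$$|\hat b-b(P)|_\infty\le\zeta/(3K) \tag{17}$$

has probability tending to 1 uniformly.

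On this event, $|b(P_h)-b(P)|_\infty\le4\zeta$ in every epoch. The proof of Lemma 2 applies within each epoch, with a further error of $\eta$ per trial. Including the first $N_0$ trials, we obtain $\sum_jg_j\le3\eta N+o(N)$. Outside the event, $\sum_jg_j\le CN$. Equation (16) gives the cost bound.

The points of the $K$ grids together are spaced $\zeta/K$ apart. For each coordinate, the interval allowed by Eq. (17) therefore meets the grid of at most one epoch. If both runs satisfy Eq. (17), they select the same plant in all but $s$ epochs. In those common epochs the runs coincide, since Algorithm 1 is deterministic and starts afresh. The expected number of differing trials is at most $sN/K+o(N)\le2\eta N$. $\blacksquare$

### B. Every-seed, reproducibility, and optimality results

All results below are under Assumptions 1 and 2.

**Theorem 1.** (Every-Seed Result) $c_{\rm sure}=c(\mathcal P)$.

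**Proof of Theorem 1.** Use Algorithm 1 with $\eta=1/B$. Let $B$ grow with $N$ so slowly that Lemma 2 remains applicable. Since the classes $\mathcal K_B$ increase, this deterministic design has any prescribed ratio above $c(\mathcal P)$.

For the converse, let $1<c<c(\mathcal P)$. There are $r$, $\mu$ and $\gamma>0$ such that $\Phi_c(r,\mu,v)\ge\gamma$ for every $v\in\mathcal H$. Consider the virtual system

$$\tau=\lambda E_\mu\mathcal I_P(q)-\lambda E_\mu\mathcal I_P(p). \tag{18}$$

It has the form (1), with inertia $\lambda E_\mu M$ and a fixed bounded disturbance. Its closed loop with any controller is therefore well posed.

Fix a controller and a seed. Run it on this virtual system for $N$ trials with reference $r$, obtaining $(q_j,\tau_j)$. For each $P\in\mathcal P$, set

$$d_j^P=\tau_j-\mathcal I_P(q_j).$$

By uniqueness of solutions, the controller produces the same run on $P$ under these disturbances. Let $J^{P,p}$ be the cost of the constant planner $p$ on $P$ under $(d_j^P)$. Equation (18) says that $\tau_j$ is the maximizer (10) for $v=q_j$. Hence

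$$J-cE_\mu J^{P,p}=\sum_j\Phi_c(r,\mu,q_j)\ge\gamma N.$$

For every $N$, some pair $(P,p)$ in the support of $\mu$ has $J-cJ^{P,p}\ge\gamma N$. Ratio $c$ cannot hold surely. $\blacksquare$

**Remark 1.** If a controller is random only through its initial weights, a guarantee for every initialization is a sure guarantee. Theorem 1 limits such guarantees in the present setting, whatever the network and the training rule. Its lower bound also applies to randomized controllers if disturbances are allowed to depend on the seed.

**Theorem 2.** (Reproducibility Result)

$$c_{\rm rep}=\sup_{P\in\mathcal P}c(\{P\})\le2.$$

Moreover, $c_{\rm rep}=1$ if and only if the disturbance-free cost

$$u\longmapsto S(\mathcal I_P^{-1}(u),r)+\|u\|^2 \tag{19}$$

is convex on $L^2$ for every $P\in\mathcal P$ and $r\in\mathcal R$.

**Proof of Theorem 2.** Lemma 3, with $\eta=1/B$ and slowly growing $B$, gives $c_{\rm rep}\le\sup_Pc(\{P\})$.

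*Lower bound.* Fix $P$ and $1<c<c(\{P\})$. Choose $r$, $\mu$ and $\gamma$ as in the preceding proof, with $\mu$ concentrated on $P$. Put

$$\bar u=E_\mu\mathcal I_P(p),\qquad A=c\big[E_\mu S(p,r)+\operatorname{Var}_\mu\mathcal I_P(p)\big].$$

Then

$$S(q,r)+\lambda\|\mathcal I_P(q)-\bar u\|^2\ge A+\gamma\quad\text{for all }q\in\mathcal H. \tag{20}$$

Given any controller, use the reference $r$ and the disturbance

$$d_j(t)=\bar\tau_j(t)/c-\bar u(t),\qquad \bar\tau_j=\mathbb E\tau_j. \tag{21}$$

This disturbance does not depend on the seed, and it can be constructed trial by trial. Indeed, once the earlier disturbances are fixed, Eqs. (1) and (21) form a causal, locally Lipschitz equation in the space of bounded measurable functions of the seed. Picard iteration gives a local solution. Equation (2) and Gronwall's inequality bound it uniformly over seeds on $[0,T]$.

Let $\sigma_j^2=\mathbb E\|\tau_j-\bar\tau_j\|^2$. The constant planners satisfy $cE_\mu J_j^p=A+\|\bar\tau_j\|^2/c$. The expected cost of trial $j$ exceeds this quantity by

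$$X_j=\mathbb ES(q_j,r)+\sigma_j^2+\|\bar\tau_j\|^2/\lambda-A. \tag{22}$$

Also,

$$\mathcal I_P(q_j)-\bar u=(\tau_j-\bar\tau_j)+\bar\tau_j/\lambda. \tag{23}$$

Let $\delta_j$ be the $j$th summand in Eq. (6). We claim that $X_j\ge\gamma/2$ whenever $\delta_j$ is below a fixed positive constant.

If $\sigma_j^2\ge A+\gamma$, this follows from Eq. (22). Otherwise, the Jensen and Cauchy-Schwarz inequalities give

$$\mathbb E\|\tau_j-\bar\tau_j\|\le\mathbb E\|\tau_j-\tau_j'\|\le\delta_j+\sqrt{2(A+\gamma)\delta_j}.$$

The function $x\mapsto\max\{0,A+\gamma-\lambda\|x\|^2\}$ is globally Lipschitz. By Eq. (20), its value at the vector (23) is at most $S(q_j,r)$. Hence

$$\mathbb ES(q_j,r)\ge A+\gamma-\|\bar\tau_j\|^2/\lambda-C\,\mathbb E\|\tau_j-\bar\tau_j\|.$$

Thus $X_j\ge\gamma-C\sqrt{\delta_j}$, which proves the claim.

By Eqs. (21) and (22), there is a constant $D$ such that $\sum_j\|d_j\|^2>DN$ implies $\sum_jX_j\ge\gamma N$. If instead $\sum_j\|d_j\|^2\le DN$, reproducibility and the claim give $X_j\ge\gamma/2$ in all but $o(N)$ trials. In the remaining trials, $X_j\ge-A$. In either case,

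$$\mathbb EJ-cE_\mu J^p\ge\gamma N/2-o(N).$$

No reproducible design has ratio $c$.

*The bound 2.* For a belief concentrated on one plant, draw $v$ with the same law as $p$. The mean of $\|E_\mu\Delta\|^2$ is then $\operatorname{Var}_\mu\mathcal I_P(p)$. By Eq. (11), the mean of $\Phi_2(r,\mu,v)$ is $-E_\mu S(p,r)\le0$. Therefore $c(\{P\})\le2$.

*Convexity.* If the map (19) is convex, Jensen's inequality gives

$$S(\mathcal I_P^{-1}(\bar u),r)\le E_\mu S(p,r)+\operatorname{Var}_\mu\mathcal I_P(p). \tag{24}$$

The motion $v=\mathcal I_P^{-1}(\bar u)$ then has $\Phi_c\le0$ for every $c>1$.

Conversely, suppose that $c(\{P\})=1$. Given $r$ and $\mu$, choose $v_c$ with $\Phi_c(r,\mu,v_c)\le c-1$. As $c\downarrow1$, we have $\lambda\to\infty$, so $\mathcal I_P(v_c)\to\bar u$. Continuity of the inverse gives Eq. (24). For two-point beliefs, this is the convexity inequality for the map (19), with endpoints in a dense subset of $L^2$. Continuity extends it to all endpoints. $\blacksquare$

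**Remark 2.** The proof also quantifies the dispersion of any design with a better ratio. Taking expectations in Eq. (20) and using Eq. (23) gives $X_j\ge\gamma-\sigma_j^2/(c-1)$. Suppose that a design has ratio $c_1<c<c(\{P\})$. Under the disturbance (21), some constant planner $p$ then satisfies

$$\sum_j\sigma_j^2\ge(c-1)\big[(c-c_1)J^p+\gamma N\big]-o(N). \tag{25}$$

The next result is a routine consequence of bandit theory. It confirms that the losses above come from the requirements on the seed.

**Theorem 3.** (Unrestricted Result) $c_{\rm free}=1$.

**Proof of Theorem 3.** Fix $B$ and $0<\eta<1$. Choose a finite net of $\mathcal K_B$ such that every planner $\psi$ has a neighbor whose cost in any trial is at most $(1+\eta)J_j^\psi+\eta$. Any two net elements satisfy $J_j^{\psi'}\le(1+\eta)J_j^\psi+C_\eta$. Put $H=C_\eta/\eta$.

Let $L_j(\psi)$ be the actual cost of commanding $\psi(r_j)$. It does not depend on the seed, and $L_j(\psi)\le J_j^\psi+2\varepsilon_j$ by Lemma 1. Apply Exp3 to the losses $\min\{L_j,H\}$. For finitely many actions and bounded losses fixed in advance, its expected regret is $O(\sqrt N)$ [18].

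For its choice $\psi_j$ and any net element $\psi$,

$$L_j(\psi_j)-\min\{L_j(\psi_j),H\}+\min\{L_j(\psi),H\}\le\frac{(1+\eta)J_j^\psi+2\varepsilon_j}{1-\eta}.$$

If $L_j(\psi_j)\le H$, this is immediate. Otherwise, the left side is at most $L_j(\psi_j)$, and the bound follows from $C_\eta\le\eta L_j(\psi_j)$. Sum over $j$, take expectations, and use Eq. (15). Finally, let $B=1/\eta$ grow slowly with $N$. $\blacksquare$

We now evaluate $c_{\rm sure}$ for uncertain inertia. Let $Q=a^2I$ with $a>0$, and put $\kappa=m_1/m_0$. Let $\omega_i$ be the positive roots of $\cos(\omega T)\cosh(\omega T)=-1$. Define

$$\theta=\max_i\frac12\Big[\arctan\frac{m_1\omega_i^2}a-\arctan\frac{m_0\omega_i^2}a\Big],\qquad \epsilon=\sup_{0\ne x\in\mathcal H}\frac{\ell(\|x\|+\|\dot x\|)}{(a^2\|x\|^2+m_0^2\|\ddot x\|^2)^{1/2}}.$$

The number $\sin\theta$ is the radius of the inertia uncertainty, measured by the gap between input-output graphs as in [19]. The number $\epsilon$ measures the relative size of gravity and friction.

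**Theorem 4.** (Inertia Result) Let $\mathcal P$ consist of all plants with constant inertia that satisfy the bounds of Assumption 1. If $\epsilon\le1/(2\kappa)$, then

$$\sec^2\theta\le c_{\rm sure}\le\sec^2(\theta+\arcsin\epsilon),\qquad c_{\rm rep}\le\frac1{1-\epsilon^2}. \tag{26}$$

In particular, $c_{\rm sure}=\sec^2\theta$ when $\ell=0$. For every fixed $\ell$, as $a\to\infty$,

$$c_{\rm sure}\longrightarrow1+\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2,\qquad c_{\rm rep}\longrightarrow1. \tag{27}$$

**Proof of Theorem 4.** The second derivative with zero initial data has the singular value decomposition $\ddot\xi_i=\omega_i^2\chi_i$. Here $(\xi_i)$ and $(\chi_i)$ are orthonormal bases of scalar $L^2$, and the $\xi_i$ are the smooth modes of a clamped-free beam. Let $\phi_i$ be the mean of the two arctangents for mode $i$. For $x=\sum_ix_i\xi_i\in\mathcal H$, put

$$\Gamma_Mx=(ax,M\ddot x),\qquad \Gamma x=\Big(ax,\ \sum_ia\tan\phi_i\,x_i\chi_i\Big).$$

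*Upper bound.* Diagonalize $M$. The graphs $\operatorname{ran}\Gamma_M$ and $\operatorname{ran}\Gamma$ split into lines in mutually orthogonal planes. In each plane, the two lines make an angle of at most $\theta$.

The vector $Z(v)=(a(p-v),\Delta)$ differs from $\Gamma_M(p-v)$ by at most $\epsilon\|\Gamma_{m_0I}(p-v)\|\le\epsilon\|\Gamma_M(p-v)\|$. Its distance from $\operatorname{ran}\Gamma$ is therefore at most $\delta\|Z(v)\|$, where $\delta=\sin(\theta+\arcsin\epsilon)$.

Define $\mathcal A:\mathcal H\to\mathcal H^*$ by $(\mathcal Av)(x)=-\langle E_\mu Z(v),\Gamma x\rangle$. We have

$$\langle\Gamma_Mx,\Gamma x\rangle\ge\|\Gamma_{m_0I}x\|^2,\qquad \|\Gamma x\|\le\kappa\|\Gamma_{m_0I}x\|.$$

For $x=v-v'$, these give

$$(\mathcal Av-\mathcal Av')(x)\ge(1-\kappa\epsilon)\|\Gamma_{m_0I}x\|^2.$$

Thus $\mathcal A$ is Lipschitz and strongly monotone. Such a map on a Hilbert space has a zero $v$, by the contraction principle.

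At this $v$, the vector $E_\mu Z$ is orthogonal to $\operatorname{ran}\Gamma$. Hence $\|E_\mu Z\|\le\delta(E_\mu\|Z\|^2)^{1/2}$, and so

$$E_\mu\|z+Z\|^2\ge(1-\delta^2)\|z\|^2\quad\text{for all }z.$$

With $z=(a(v-r),y)$, the score (9) is $\|z\|^2-c\|z+Z\|^2$. It follows that $c(\mathcal P)\le1/(1-\delta^2)$. For a single plant, the same argument with $\Gamma=\Gamma_M$ gives $\delta=\epsilon$. Theorems 1 and 2 yield both upper bounds.

*Lower bound.* Assume that $\theta>0$. Choose a mode $i$ attaining $\theta$ and a unit vector $e\in\mathbb R^n$, and write $\phi=\phi_i$. Take the two plants with $G=F=0$ and inertias $m_0I$ and $m_1I$. In the plane spanned by $(\xi_ie,0)$ and $(0,\chi_ie)$, their graphs have slopes $s_\pm=\tan(\phi\pm\theta)$. Put

$$z_0=(-\sin\phi,\cos\phi),\qquad z_\pm=\cos\theta\,\big(-\sin(\phi\pm\theta),\cos(\phi\pm\theta)\big).$$

Then $z_\pm-z_0$ has slope $s_\pm$. Let $ap_\pm$ be the first coordinate of $z_\pm$ times $\xi_ie$. Give the two plant-motion pairs equal probability, and take $r=0$ and $c_*=\sec^2\theta<2$.

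At $z=z_0+(x,b)$, this plane contributes

$$|z_0+(x,b)|^2-c_*E_\mu\big|z_\pm+(0,b-s_\pm x)\big|^2=x^2+b^2-c_*E_\mu(b-s_\pm x)^2$$

to the mean score. The constant terms cancel because $|z_\pm|=\cos\theta$. The linear terms cancel because $E_\mu z_\pm=\cos^2\theta\,z_0$ and $z_\pm\perp(1,s_\pm)$. The maximum over $b$ is

$$x^2\Big[1+\frac{c_*}{c_*-1}(E_\mu s_\pm)^2-c_*\operatorname{Var}_\mu s_\pm\Big].$$

It is nonnegative, since $c_*<2$ and $\operatorname{Var}_\mu s_\pm\le(E_\mu s_\pm)^2$. Every other plane contributes a form of the same kind, centered at zero. Thus $\Phi_{c_*}\ge0$ on $\mathcal H$.

For $1<c<c_*$, Eq. (11) now gives $\Phi_c\ge(c_*-c)E_\mu S(p,0)>0$. Hence $c(\mathcal P)\ge c_*$.

*Limit.* The inequality $\|\dot x\|\le C(\|x\|^{1/2}\|\ddot x\|^{1/2}+\|x\|)$ gives $\epsilon=O(a^{-1/2})$. Since $\omega_i\sim i\pi/T$, some $\omega_i^2/a$ approaches $(m_0m_1)^{-1/2}$, where the difference of the arctangents is largest. Therefore $\theta\to\arctan\sqrt\kappa-\pi/4$, which gives Eq. (27). $\blacksquare$

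## VI. Example Study

Two analytical examples show that $c_{\rm sure}$ has no universal bound and that the bound on $c_{\rm rep}$ is sharp. Both use $\mathcal R=\{0\}$ and $Q=a^2I$. In this section, constants do not depend on $T$ or on the motion $q$.

**Example 1.** *For every $c>1$, there is a single-joint problem with $c_{\rm sure}\ge c$.*

Take $K\ge16c$ smooth bumps $0\le\beta_i\le1$ with disjoint compact supports and $\beta_i(x_i)=1$. Plant $i$ has $M=1$, $F=0$ and $G=-\beta_i$. Let $p_i$ be a smooth motion that reaches $x_i$ at time 1 and stays there. Give the $K$ pairs equal probability.

For any motion $q$,

$$\Delta_i=-1-\ddot q+\beta_i(q)+h_i,$$

where $h_i$ is a fixed bounded function supported on $[0,1]$. Because the supports of the bumps are disjoint, $E_\mu\beta_i\le1/K$ and $\operatorname{Var}_\mu\Delta\le2T/K+C$.

Pair $E_\mu\Delta$ with a smooth cutoff between 0 and 1 that equals 1 on $[0,T-1]$ and vanishes near $T$. Two integrations by parts give

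$$\sqrt T\,\|E_\mu\Delta\|\ge(1-1/K)T-C-C\|q\|.$$

For large $T$, either $\|q\|\ge T^{3/4}$ or $\|E_\mu\Delta\|^2\ge T/2$. In the first case, $a^2\|q\|^2\ge T/2$ once $T$ is large relative to $a$. In both cases,

$$\Phi_c\ge T/2-c\,(Ca^2T+2T/K+C).$$

This is positive when $a$ is small and $T$ is then taken large. Theorem 1 proves the claim. $\blacksquare$

**Example 2.** *For every $1<c<2$, there is a known two-degree-of-freedom plant, with potential forces and viscous friction, for which $c_{\rm rep}\ge c$ at suitable $a$ and $T$.*

We first construct a potential whose gradient has length at least 1 everywhere and takes two opposite unit values. Rotate each circle about the origin through an angle that depends smoothly on its radius. Let this angle be $\pi$ for radii at most 1 and $0$ for radii at least 2. Let $U_0$ be the second coordinate of the resulting diffeomorphism, and put $e=(0,1)$.

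Then $\nabla U_0=-e$ on the unit disc, and $\nabla U_0=e$ outside the disc of radius 2. Also, $|\nabla U_0|\ge\nu$ for some $\nu\in(0,1)$.

Let $\chi(q)=q_2\beta(|q|)$, where $\beta$ is smooth and nonincreasing, equals 1 near 0, and vanishes on $[1,\infty)$. Then $\partial_2\chi\le1$ and $\nabla\chi(0)=e$. With $q^+=(4,0)$, define

$$U(q)=\nu^{-1}\big[U_0(q)+(1-\nu)\chi(q)-(1-\nu)\chi(q-q^+)\big].$$

The field $G=\nabla U$ is bounded and Lipschitz. It satisfies $|G|\ge1$, $G(0)=-e$ and $G(q^+)=e$.

Take $M=I$ and $F(\dot q)=b\dot q$, where $b>0$ and $b^2\ge1+2\sup|\nabla G|$. Expanding the square and integrating by parts gives

$$\begin{aligned}\|\mathcal I_P(q)\|^2={}&\|\ddot q\|^2+b^2\|\dot q\|^2+\|G(q)\|^2-2\langle\dot q,\nabla G(q)\dot q\rangle\\&+b|\dot q(T)|^2+2\dot q(T)^TG(q(T))+2b\big[U(q(T))-U(0)\big]\\ \ge{}&T+\|\dot q\|^2-C-C|q(T)|.\end{aligned}$$

Since $|q(T)|^2\le2\|q\|\|\dot q\|$, Young's inequality yields

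$$\|\mathcal I_P(q)\|^2+\tfrac12a^2\|q\|^2\ge T-C_a.$$

Let $\mu$ give equal probability to staying at $0$ and to moving smoothly to $q^+$ in unit time and staying there. After time 1, the two required torques are $-e$ and $e$. Hence $\|\bar u\|\le C$ and $\operatorname{Var}_\mu\mathcal I_P(p)\le T+C$.

As $c<2$, we have $\lambda>2$, and so $\lambda\|\mathcal I_P(q)-\bar u\|^2\ge2\|\mathcal I_P(q)\|^2-C_c$. Therefore

$$\Phi_c\ge(2-c-Ca^2)T-C_{a,c}.$$

This is positive for small $a$ and large $T$. Theorem 2 proves the claim. $\blacksquare$

For this plant with $c$ near 2, Eq. (25) shows how large the conflict can be. Under some disturbance, any design with ratio 1 has a run-to-run torque variance at least nearly as large as the whole benchmark cost.

## VII. Conclusion

We have determined the best long-run cost ratios for learning to track with fully actuated Euler-Lagrange systems over repeated trials, when the guarantee must be uniform over arbitrary disturbances. Reproducibility costs at most a factor 2, and this loss comes entirely from nonconvexity. A guarantee for every seed can also pay for uncertainty in the plant. Under each requirement, model-free backstepping with a learned motion command loses nothing against any causal Lipschitz controller.

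The constructions use finite nets, a known number of trials, exact continuous-time measurements and high gain. The benchmark consists of motion planners rather than general feedback policies. Efficient learners, sharp convergence rates, and the corresponding ratios under torque limits or a fixed sampling period remain open.
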